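# Convergence in Constraint Acquisition Captures All of coNP

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constraint acquisition system has converged when the classified examples determine the target network up to equivalence. Bessiere, Koriche, Lazaar and O'Sullivan gave a constraint language for which testing convergence is coNP-complete. This paper asks which complexities occur as the language varies, with the bias containing every constraint that the language can express. We show that all of them occur: every nontrivial problem in coNP is polynomial-time many-one equivalent to the convergence problem of a finite binary language. The same holds over one fixed domain, with a single relation depending on the problem. Unless P = NP, convergence therefore has no dichotomy and its tractable languages cannot be recognized by any algorithm. We also show that every NP search problem is equivalent to finding an informative query for some binary language.

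## 1 Introduction

Restricting the constraint language is one of the best understood ways of making constraint problems tractable. For a finite language over a finite domain, satisfiability is either polynomial or NP-complete, and an algorithm can tell which case applies [7, 14]. Moreover, finding a solution is no harder than deciding whether there is one.

Constraint acquisition builds a network from assignments that a user has classified as solutions or non-solutions. The learner has to know when it can stop, that is, when all networks consistent with the examples have the same solutions. This is the *convergence problem* of Bessiere, Koriche, Lazaar and O'Sullivan [2]. If the learner cannot stop, it needs an *informative query*, an assignment on which two consistent networks disagree.

Theorem 2 of [2] proves that convergence is coNP-complete. Its proof uses one fixed language, with five values and arity four, and takes as bias all constraints expressible in that language. It is natural to ask what happens for other languages. Is convergence always polynomial or coNP-complete? Can the easy languages be recognized? When the test is easy, is the next query easy to find?

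In this paper we answer these questions by determining exactly which complexities occur. Every nontrivial problem in coNP is equivalent to the convergence problem of a binary language, and fixing the domain instead of the arity makes no difference (Theorem 2). The first two answers are therefore negative unless P = NP (Theorem 3). The third is negative unless every total NP search problem, including factoring, is polynomial (Theorem 4).

Encoding a computation in a well-formed training set is routine. The difficulty is to prevent malformed training sets from encoding anything harder. We design languages in which a single flaw forces convergence to require exponentially many examples. A flawed training set is then either too short to have converged, or long enough to allow exhaustive search.

Section 2 gives the background. Section 3 encodes computations as tilings, and Section 4 defines our constraint languages. Section 5 analyses their version spaces, and Section 6 derives the complexity results. Related work is discussed in Section 7, and Section 8 concludes.

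## 2 Background

### 2.1 Languages and Version Spaces

A *constraint language* Γ is a finite set of relations over a finite domain D. It is *binary* if all its relations have arity at most two. Given a finite nonempty set X of variables, the *extension* $B_\Gamma$ is the set of all constraints $R(x_1,\dots,x_k)$ with R in Γ and $x_1,\dots,x_k$ in X.

We allow a variable to be repeated in a scope. To work with scopes of distinct variables instead, add to Γ all relations obtained by identifying coordinates. This yields the same concepts, the same domain and the same maximum arity.

A *network* is a subset of $B_\Gamma$, and its *concept* is its set of solutions. A *training set* E is a set of assignments $X\to D$, each classified as positive or negative. The *version space* is the set of concepts of networks that accept all positive examples and reject all negative ones. It has *collapsed* if it is empty and *converged* if it is a singleton. An assignment is *informative* if two concepts of the version space disagree on it.

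**Definition 1 (Convergence and Query Problems).** *Fix a language Γ. Given a list X of n variables and a training set E, the problem* Convergence(Γ) *is to decide whether the version space has converged. The problem* Query(Γ) *is to find an informative assignment or report that none exists.*

Unlike the query generation problem of [2], Query(Γ) does not prescribe how many constraints the query must violate.

### 2.2 Clauses

Let S be the set of constraints of $B_\Gamma$ satisfied by all positive examples. For an assignment q, let κ(q) be the set of constraints *of S* that q violates. The sets κ(e), for e a negative example, are called *clauses*. The following criterion comes from [2, Theorem 5 and Proposition 10].

**Lemma 1.** *The version space has collapsed if and only if some clause is empty. Otherwise, q is informative if and only if κ(q) is nonempty and includes no clause, and the version space has converged if and only if no assignment is informative.*

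*Proof.* The consistent networks are the subsets of S that meet every clause, which gives the first claim. If no clause is empty, S is consistent. Some consistent network then rejects q exactly when κ(q) ≠ ∅. Some consistent network accepts q exactly when S ∖ κ(q) meets every clause. □

**Example 1.** Let D = {0, 1, ⋆} and Γ = {R₀, R₁}, where $R_k$ forbids only the pairs (⋆, k) and (⋆, ⋆). Suppose that no positive example uses ⋆. Then $S=B_\Gamma$. If q gives the value ⋆ to exactly one variable x, the violated constraints $R_k(x,y)$ record the value of every y. The only assignment e with ∅ ≠ κ(e) ⊆ κ(q) is q itself. Convergence thus requires $n2^{n-1}$ negative examples. Our construction switches this effect on whenever the input has a relevant flaw. ♢

## 3 Frames and Tilings

### 3.1 Frames, Boards and Faults

Let $d_1=(1,0)$ and $d_2=(0,1)$. The *directions* are $\pm d_1$ and $\pm d_2$. A *label* consists of a symbol from {0, 1, □} and a set of directions, called its *walls*. A label is *initial* if both $-d_1$ and $-d_2$ are walls. We write Λ for the set of labels.

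**Definition 2 (Frame and Board).** *A* frame *on X consists of two subsets of X², the 1-arcs and the 2-arcs, and a set of labels for each vertex. If (x, y) is an i-arc, then y is a $d_i$-neighbor of x and x is a $(-d_i)$-neighbor of y.*

*A* board *of width w and height ℓ is a frame isomorphic to one of the following form. The vertex set is $X=[1..w]\times[1..\ell]$, and the i-arcs are all pairs $(x,x+d_i)$ in X². Each vertex x has exactly one label, whose walls are the directions d with $x+d\notin X$.*

Let $P=\{-1,0,1\}^2$. The *offset graph* of a frame is the undirected graph on X × P that joins (x, p) to (y, p + d) whenever y is a d-neighbor of x and p, p + d ∈ P. Vertices x and y are *twins* if (x, 0) and (y, 0) are connected in this graph. This is an equivalence relation.

**Definition 3 (Fault).** *A frame has a* fault *if one of the following holds.*

1. *It is disconnected, when arcs are read as undirected edges.*
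2. *It has a* gap: *some vertex has no label, or, for some direction d, has neither a d-neighbor nor a label with wall d.*
3. *It has two distinct vertices that are twins.*

Boards are faultless. For the third condition, observe that x − p is constant on each component of the offset graph of a board.

A frame is *coherent* if each vertex has exactly one label and, whenever y is a d-neighbor of x, the direction d is not a wall of x and the two vertices have the same walls perpendicular to d.

**Lemma 2.** *A faultless coherent frame with an initial label is a board.*

*Proof.* If y and y′ are d-neighbors of x, both (y, 0) and (y′, 0) are adjacent to (x, −d), so y = y′. Hence x has exactly one d-neighbor, written x + d, if d is not a wall of x, and has none otherwise. Also (x + d) − d = x.

Let d and d′ be perpendicular directions that are not walls of x. By coherence, y = (x + d) + d′ and y′ = (x + d′) + d both exist. Both (y, 0) and (y′, 0) are connected to (x, −d − d′), so y = y′. Thus perpendicular steps commute.

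Let o have an initial label. The sequence $o,\ o+d_1,\ \dots$ has no repetition, because steps are injective and o has no $(-d_1)$-neighbor. Let w be its number of terms, and define ℓ likewise for $d_2$. For $(i,j)\in[1..w]\times[1..\ell]$, let φ(i, j) be the vertex reached from o by i − 1 steps $d_1$ followed by j − 1 steps $d_2$.

We claim that each row φ(·, j) exists, is a path of 1-arcs, and has the walls of row j of a w × ℓ board. For j = 1, the walls $\pm d_1$ are correct by construction, and the walls $\pm d_2$ are inherited from o. If the claim holds for j < ℓ, no vertex of row j has wall $d_2$, so row j + 1 exists. It is a path because steps commute. It inherits its walls $\pm d_1$ from row j and its walls $\pm d_2$ from φ(1, j + 1). This proves the claim.

The neighbors of each φ(i, j) are therefore exactly those prescribed by the board. Since the frame is connected, φ is onto. It is injective because from φ(i, j) one can take exactly i − 1 steps $-d_1$, and exactly j − 1 steps $-d_2$. □

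### 3.2 Tile Systems

**Definition 4 (Tiling).** *A* tile system *consists of a finite set T, relations $T_1,T_2\subseteq T^2$, and a set $T_\lambda\subseteq T$ for each label λ. A* tiling *of a frame is a map τ : X → T such that $(\tau(x),\tau(y))\in T_i$ for every i-arc (x, y), and $\tau(x)\in T_\lambda$ for every label λ of x.*

By a *machine* we mean a nondeterministic one-tape Turing machine with inputs in $\{0,1\}^*$, given with a polynomial bound on the length of its runs.

**Lemma 3.** *From a machine M one can construct a tile system and a polynomial-time recognizable family of* proper *boards with the following properties.*

- *(a) A proper board has height at least two. Its bottom row spells a binary word u, called its* word, *followed by at least one □. Given u, a proper board with word u can be built in polynomial time.*
- *(b) A proper board has a tiling if and only if M accepts its word. Tilings and accepting runs can be computed from each other in polynomial time.*
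- *(c) For a faultless frame that is not a proper board, one can in polynomial time find a tiling or establish that none exists.*

*Proof.* Say that a run *fits* a w × ℓ board if it has at most ℓ steps and stays within the first w cells. We use the standard encoding of runs by tiles (see [13]). For any machine N, it gives a tile system that tiles a board exactly when the bottom row spells a binary word followed by blanks and some accepting run of N on that word fits the board. Tilings and fitting accepting runs can be computed from each other in polynomial time.

In this encoding, the tile at (i, j) records cell i before and after step j, including the state if the head is there. It also records any crossing of its sides by the head, with direction and state. An accepting configuration is repeated up to the top row. The walls enforce the initial configuration, forbid crossings of the border, and exclude non-accepting states at the top.

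Let t be the time bound of M. Let M₀ be a deterministic polynomial-time machine that accepts every u after visiting at least t(|u|) + |u| + 3 cells. Call a board *proper* if its bottom row spells some u followed by blanks and the run of M₀ on u fits it. Then (a) holds, and every run of M on u fits every proper board with word u. Proper boards can be recognized using Lemma 2 and a simulation of M₀.

Take the product of three tile systems: those of M and M₀, and a third whose tiles are the labels. In the third, $T_\lambda=\{\lambda\}$, and $T_i$ consists of the pairs of labels that coherence permits on an i-arc. Add to the product one tile ∗, which may be adjacent only to itself and is allowed on exactly the non-initial labels. This tile cannot occur in a tiling of a connected frame with an initial label. Property (b) follows.

For (c), a frame without an initial label is tiled by ∗. If a faultless frame with an initial label has a tiling, the third factor shows that it is coherent. It is then a board by Lemma 2, and the second factor shows that it is proper. □

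## 4 The Constraint Language

Fix a machine M, its tile system, and a binary word π, possibly empty. We define a language Γ(M, π). A nonempty π is needed only for the result on a fixed domain.

### 4.1 Values and Relations

A value is a record with seven fields.

| Field | Range | Neutral entry |
|---|---|---|
| tile | T ∪ {⊥} | ⊥ |
| mode | {off, copy, 0, 1, 2} | off |
| show | subsets of {0, 1, 2, 3, 4} | {0, 3} |
| bit | {0, 1} | 0 |
| gap | {none, lab, ±d₁, ±d₂} | none |
| mark | subsets of P | ∅ |
| probe | subsets of Λ ∪ {out₁, in₁, out₂, in₂} | ∅ |

The domain D consists of the records that satisfy two conditions.

- (V1) The set show contains 3 or 4.
- (V2) If gap = none, then show contains 2 or the value of bit.

The fields bit, gap and mark will detect the three kinds of fault. The mode copy plays the role of ⋆ in Example 1.

**Definition 5 (The Language Γ(M, π)).** *The language has the following relations.*

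1. *For i ∈ {1, 2}, $\mathrm{Arc}_i(a,b)$ holds when all of the following are true:*
   - *tile(a) = tile(b) = ⊥, or (tile(a), tile(b)) ∈ $T_i$;*
   - *bit(a) = bit(b);*
   - *gap(a) ≠ $d_i$ and gap(b) ≠ $-d_i$;*
   - *whenever $p,\ p+d_i\in P$, we have p ∈ mark(a) if and only if $p+d_i$ ∈ mark(b);*
   - *$\mathrm{out}_i$ ∉ probe(a) or $\mathrm{in}_i$ ∉ probe(b).*
2. *For λ ∈ Λ, $\mathrm{Lab}_\lambda(a)$ holds when tile(a) ∈ $T_\lambda\cup\{\bot\}$, gap(a) is neither lab nor a wall of λ, and λ ∉ probe(a).*
3. *For k ∈ {0, …, 4}, $\mathrm{Obs}_k(a,b)$ is* violated *exactly in the following cases:*
   - *mode(a) = copy and k ∈ show(b);*
   - *mode(a) = k and k ∈ {0, 1};*
   - *mode(a) = k = 2 and (0, 0) ∈ mark(b).*
4. *Let m = max(1, |π|). The relation $\mathrm{Idle}(a_1,\dots,a_m)$ holds when tile($a_1$) = ⊥, mode($a_1$) ≠ copy, and its* header *holds. If π is empty, so is the header. Otherwise the header consists of $\mathrm{Arc}_1(a_j,a_{j+1})$ for j < m and $\mathrm{Lab}_{\lambda_j}(a_j)$ for j ≤ m. Here $\lambda_1=(\pi_1,\{-d_1,-d_2\})$, and $\lambda_j=(\pi_j,\{-d_2\})$ for j > 1.*

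Only Idle depends on π, and the language is binary when π is empty. The *neutral assignment*, in which every field of every variable is neutral, satisfies all of $B_\Gamma$.

### 4.2 The Frame of a Training Set

Fix a training set E. The constraints Arc and Lab are called *structural*. Those that belong to S define a frame F on X: the pair (x, y) is an i-arc if $\mathrm{Arc}_i(x,y)\in S$, and x has label λ if $\mathrm{Lab}_\lambda(x)\in S$. An assignment is *sound* if it satisfies all structural constraints of S.

A variable is *spent* if it has mode copy in some positive example. The *anchor* of an Idle constraint is its first variable. Let I be the set of Idle constraints in S, and let $I_x$ be the subset anchored at x. Two facts follow from the definitions.

- (I1) If a constraint is in I, then its header is included in S and its anchor is not spent.
- (I2) A sound assignment violates all of $I_x$ if it gives x mode copy or a tile other than ⊥. Otherwise it violates none of $I_x$.

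### 4.3 Simple Assignments

We single out polynomially many assignments, all computable in polynomial time.

**Definition 6 (Simple Assignment).** *The* simple *assignments are the following. In the first three items, unspecified fields are neutral.*

1. *For each structural $c\in B_\Gamma$, an assignment $g_c$. If $c=\mathrm{Lab}_\lambda(x)$, put λ in probe(x). If $c=\mathrm{Arc}_i(x,y)$, put $\mathrm{out}_i$ in probe(x) and $\mathrm{in}_i$ in probe(y).*
2. *For each x and each k ∈ {0, 1}, the assignment $g_{x,k}$ with mode(x) = k.*
3. *For each x and each twin class Y of F, an assignment $g_{x,Y}$ with mode(x) = 2. For every y, the set mark(y) consists of the p such that (y, p) lies in the component of the offset graph containing Y × {0}.*
4. *For each $c=\mathrm{Obs}_k(x,y)$ in S with x spent, an assignment $g_c$. Take a positive example in which x has mode copy, set all other modes to off, and add k to show(y).*

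In item 1, the only constraints of $B_\Gamma$ violated by $g_c$ are c and the Idle constraints whose header contains c. Thus $\kappa(g_c)\subseteq\kappa(q)$ for every q that violates c.

The assignments of items 2 and 3 are sound, and

$$\kappa(g_{x,k})=S\cap\{\mathrm{Obs}_k(x,y):y\in X\},\qquad \kappa(g_{x,Y})=S\cap\{\mathrm{Obs}_2(x,y):y\in Y\}.$$

We call these sets the *patterns of x*.

In item 4 we have $\kappa(g_c)=\{c\}$. Indeed, the positive example violates nothing in S. Structural constraints read neither mode nor show, switching modes off creates no violation, and the new element of show(y) affects only c.

Let $\kappa_x(q)$ be the set of constraints in κ(q) of the form $\mathrm{Obs}_k(x,\cdot)$.

**Lemma 4.** *If q is sound and does not give x mode copy, then $\kappa_x(q)$ is a possibly empty union of patterns of x.*

*Proof.* This is immediate for the modes off, 0 and 1. By soundness, the set of pairs (y, p) with p ∈ mark(y) is a union of components of the offset graph. So the variables y with (0, 0) ∈ mark(y) form a union of twin classes. This settles mode 2. □

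## 5 Testing Convergence

A variable x is *exposed* if it is not spent and $I_x$ includes no clause. It is *intact* if S contains $\mathrm{Obs}_k(x,y)$ for all k and y. It is *critical* if it is exposed and, in addition, x is not intact or F has a fault.

### 5.1 Training Sets with a Critical Variable

**Lemma 5.** *Suppose that the version space has not collapsed, that some variable is critical, and that $|E|<2^n$. Then an informative assignment exists and can be found in polynomial time.*

*Proof.* Let x be critical. No positive example gives x mode copy. Since the bias is all of $B_\Gamma$, the set S contains every $\mathrm{Obs}_3(x,y)$ and every $\mathrm{Obs}_4(x,y)$. For each k ∈ {0, 1}, it contains either all or none of the constraints $\mathrm{Obs}_k(x,y)$.

We first choose bit(y), gap(y) and a set s(y) ⊆ {0, 1, 2} for every y, in such a way that

$$U=S\cap\{\mathrm{Obs}_k(x,y):y\in X,\ k\in s(y)\}$$

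includes no nonempty pattern of x. The default choice is bit 0, gap none and s = {0}. We modify it according to the first case that applies.

1. For some k ∈ {0, 1}, no $\mathrm{Obs}_k(x,y)$ is in S. Take bit k and s = {k} everywhere.
2. Some $\mathrm{Obs}_2(x,z)$ is not in S. Take s(z) = {2}.
3. F is disconnected. Take bit 1 and s = {1} on one component.
4. F has a gap at z. Take s(z) = ∅. Set gap(z) to lab if z has no label, and otherwise to a direction witnessing the gap.
5. F has distinct twins z and z′. Take s(z) = {2}.

If cases 1 and 2 do not apply, x is intact, so F has a fault and one of the other cases applies.

In case 1, U is empty. In the other cases, all constraints $\mathrm{Obs}_0(x,\cdot)$ and $\mathrm{Obs}_1(x,\cdot)$ are in S, and U omits at least one of each kind. Only in case 5 does U contain a constraint $\mathrm{Obs}_2$, namely $\mathrm{Obs}_2(x,z)$. The pattern containing it also contains $\mathrm{Obs}_2(x,z')$, which is not in U. So U has the required property.

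For each map ω : X → {3, 4}, define $q_\omega$ as follows. Use the chosen bits and gaps, give x mode copy, set show(y) = s(y) ∪ {ω(y)} for all y, and leave everything else neutral. In each of the five cases, these records satisfy (V1) and (V2), and $q_\omega$ is sound. Hence

$$\kappa(q_\omega)=U\ \cup\ I_x\ \cup\ \{\mathrm{Obs}_{\omega(y)}(x,y):y\in X\},$$

which is nonempty.

Suppose that $\kappa(e)\subseteq\kappa(q_\omega)$ for a negative example e. Then e is sound. If e does not give x mode copy, Lemma 4 makes $\kappa_x(e)$ a union of patterns. These patterns lie in U and are therefore empty. It follows that $\kappa(e)\subseteq I_x$, which is impossible because x is exposed.

So e gives x mode copy. By (V1), κ(e) contains $\mathrm{Obs}_3(x,y)$ or $\mathrm{Obs}_4(x,y)$ for every y, and thus e determines ω. Each negative example therefore rules out at most one $q_\omega$. Among any |E| + 1 distinct maps ω, one yields an informative assignment. □

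### 5.2 Training Sets without a Critical Variable

**Lemma 6.** *Suppose that the version space has not collapsed, that no simple assignment is informative, and that no variable is critical.*

- *(a) If q is informative, then κ(q) = I and the tile fields of q form a tiling of F.*
- *(b) If I is nonempty and includes no clause, then F is faultless. Moreover, every tiling of F, completed with neutral fields, is informative.*

*Proof.* (a) Every nonempty set κ(g), with g simple, includes a clause. So κ(q) includes no such set. By item 1 of Definition 6, q is sound. By item 4, $\kappa_x(q)=\emptyset$ for every spent x.

We show that q gives mode copy to no unspent variable. Suppose that it gives this mode to an unspent x. Then $I_x\subseteq\kappa(q)$ by (I2), so x is exposed. Since x is not critical, x is intact and F is faultless.

As F has no gap, soundness forces gap(y) = none for all y. As F is connected, all variables have the same bit k. By (V2), there are two possibilities.

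- Every show(y) contains k. Then κ(q) includes the nonempty set $\kappa(g_{x,k})$.
- Some show(y) contains 2. Since {y} is a twin class, κ(q) includes $\kappa(g_{x,\{y\}})=\{\mathrm{Obs}_2(x,y)\}$.

Both are contradictions.

Lemma 4 now gives $\kappa_x(q)=\emptyset$ for unspent x as well. Hence ∅ ≠ κ(q) ⊆ I. Let x be the anchor of a member of κ(q). By (I1) it is unspent, so its mode is not copy. By (I2), tile(x) ≠ ⊥ and $I_x\subseteq\kappa(q)$. Thus x is exposed, and F is faultless because x is not critical.

By connectivity and soundness, no variable has tile ⊥. The tile fields therefore form a tiling, and κ(q) = I by (I2).

(b) The anchor of any member of I is exposed, so F is faultless. A tiling completed with neutral fields is sound and violates no constraint Obs. By (I2), its set of violated constraints is exactly I, so it is informative. □

### 5.3 The Algorithm

Algorithm 1 either solves an instance or extracts from it one input word for M.

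**Algorithm 1: Reducing a training set to a word**

```
Input: variables X with |X| = n, and a training set E

1  if some clause is empty then return "collapse"
2  if 2^n ≤ |E| then test all assignments, and return an informative
     one or "converged"
3  if some simple assignment is informative then return it
4  if some variable is critical then return the assignment of Lemma 5
5  if I is empty or includes a clause then return "converged"
6  if F is not a proper board then
     if F has a tiling then return it, completed with neutral fields
     else return "converged"
7  return the word of F
```

**Theorem 1 (Simulation).** *The following hold for the language Γ(M, π).*

- *(a) Algorithm 1 runs in polynomial time, and its answers in Lines 1 to 6 are correct. A word u returned in Line 7 has prefix π, and the version space has converged if and only if M rejects u. An accepting run on u yields an informative assignment in polynomial time.*
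- *(b) From a word u with prefix π one can build, in polynomial time, a training set whose version space is nonempty and has converged if and only if M rejects u. An informative assignment yields an accepting run on u in polynomial time.*

*Proof.* (a) The set S, the clauses, the frame and its faults are computable in polynomial time. Line 2 examines $|D|^n\le|E|^{\log_2|D|}$ assignments. Lines 1 to 3 are correct by Lemma 1, and Line 4 by Lemma 5.

From Line 5 on, Lemma 6 applies, and its part (a) justifies Line 5. After that line, F is faultless, and an informative assignment exists if and only if F has a tiling. Lemma 3(c) handles Line 6, and Lemma 3(b) handles Line 7.

It remains to check the prefix when π is nonempty. In Line 7 we have I ≠ ∅, so F contains a header by (I1). This header starts at the only vertex with an initial label and follows 1-arcs. Hence the bottom row begins with π.

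(b) Build a proper board F with word u, and let X be its vertex set. The positive examples are the $g_c$ for the structural constraints c that are not in F. The negative examples are the $g_c$ for c in F, all $g_{x,k}$, and all $g_{x,\{y\}}$ computed from F. There are O(n²) examples.

By Section 4.3, S consists of the structural constraints of F, all constraints Obs, and the Idle constraints whose header lies in F. So the frame of this training set is F. By Lemma 3(a), the first |π| cells of the bottom row carry the labels of a header, and hence I ≠ ∅.

No variable is spent, every variable is intact, and F is faultless. Thus no variable is critical. Every simple assignment is an example, so none is informative. Every clause contains a constraint outside I, so no clause is empty or included in I. Lemma 6 and Lemma 3(b) give the result. □

## 6 Complexity of Convergence and Query Generation

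### 6.1 The Convergence Problem

A decision problem is *nontrivial* if it has both yes-instances and no-instances. By Lemma 1, Convergence(Γ) is always in coNP. The next theorem shows that nothing else restricts its complexity.

**Theorem 2 (Universality).**

- *(a) Every nontrivial problem L in coNP is polynomial-time many-one equivalent to* Convergence(Γ) *for some binary language Γ.*
- *(b) There are a finite domain D₀ and a binary language Γ₀ over D₀ such that every such L is polynomial-time many-one equivalent to* Convergence(Γ₀ ∪ {R}) *for some relation R over D₀.*

*In both cases the language is computable from a machine accepting the complement of L.*

*Proof.* (a) Let M accept the complement of L, and let π be empty. Theorem 1(b) reduces L to convergence. For the converse, run Algorithm 1. If it returns a word, output that word. Otherwise the answer is known, and we output a fixed yes-instance or no-instance of L accordingly.

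(b) Consider the words $\pi\langle v,1^r\rangle$ such that π is a self-delimiting code of a nondeterministic Turing machine N and an integer k, the inequality $r\ge(|v|+2)^k$ holds, and N accepts v within $(|v|+2)^k$ steps. This set is in NP. Fix a machine M for it. Let D₀ be the domain of Γ(M, π), and let Γ₀ consist of its relations other than Idle. Neither depends on π.

Given L, let π encode N and k, where N accepts the complement of L in time $(|v|+2)^k$. The words with prefix π rejected by M form a problem that is many-one equivalent to L. In one direction we add the padding. In the other we remove it, sending ill-formed or insufficiently padded words to a fixed member of L. Take for R the relation Idle of Γ(M, π), and apply Theorem 1 as in (a). □

For instance, some binary language has a convergence problem equivalent to graph non-isomorphism.

**Theorem 3 (No Dichotomy).** *Assume P ≠ NP. Then there is a binary language whose convergence problem is neither in P nor coNP-complete. Furthermore, no algorithm distinguishes the languages whose convergence problem is in P from those for which it is coNP-complete. This holds among binary languages, and also among the languages Γ₀ ∪ {R}.*

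*Proof.* By Ladner's theorem [10], if P ≠ NP then NP contains a problem that is neither in P nor NP-complete. Apply Theorem 2(a) to its complement.

For a Turing machine Q, let $L_Q$ contain the word 0 and all words 1ψ such that ψ encodes an unsatisfiable formula and Q halts on the empty input within |ψ| steps. This problem is nontrivial, and a machine for its complement is computable from Q. If Q never halts, $L_Q$ is in P. If Q halts, $L_Q$ is coNP-complete. By Theorem 2, an algorithm distinguishing the two kinds of language would decide the halting problem. □

The arity in these results cannot be lowered.

**Proposition 1.** *If all relations of Γ are unary, then* Convergence(Γ) *is in P.*

*Proof.* By Lemma 1, a version space that has not collapsed has converged exactly when every inclusion-minimal nonempty set κ(q) is a clause. For each variable x, let $V_x$ be the family of the at most |D| sets of constraints of S on x that are violated by a value of x.

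If every $V_x$ contains ∅, the minimal nonempty sets κ(q) are the minimal nonempty members of the families $V_x$. Otherwise they are the unions of one minimal member from each $V_x$. In both cases they can be counted and recognized in polynomial time. It suffices to compare their number with the number of distinct clauses of that form. □

### 6.2 The Query Problem

An *NP search problem* asks for a witness of polynomial length that can be verified in polynomial time. It is *total* if every input has a witness.

**Theorem 4.** *Every NP search problem is polynomial-time equivalent to* Query(Γ) *for some binary language Γ, with at most one oracle call in each direction. If the search problem is total, then* Convergence(Γ) *is in P.*

*Proof.* Let M guess a witness and verify it, and let π be empty. Witnesses and accepting runs can be computed from each other in polynomial time, so Theorem 1 gives both reductions. If the problem is total, M accepts every word. We may then answer "not converged" whenever Algorithm 1 reaches Line 7. □

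**Example 2.** Take the problem of finding the prime factorization of a positive integer. For the resulting language, a learner can decide in polynomial time whether another query is needed. Producing that query is equivalent to factoring. ♢

## 7 Related Work

In [2], Bessiere et al. prove that convergence is coNP-complete and that generating a query with a prescribed number of violated constraints is NP-hard. They also give convergence tests that rely on complete background knowledge. These results do not compare languages. In [1], languages are compared by the number of partial queries needed to learn them, which is a different measure. Over the Boolean domain, two neighboring problems have dichotomies between P and coNP-complete: equivalence of networks [5], and deciding whether a given set of assignments is the solution set of a network [9].

In [6], Bshouty et al. study the learning of disjunctions, and dually conjunctions, of arbitrary predicates. The minimal nonempty sets κ(q) correspond to the immediate descendants in their Hasse diagram, and they show that each descendant needs its own query. The counting step of Lemma 5 applies their observation. They use it to bound the number of queries from below, whereas we use it to bound the complexity of the convergence test from above. They also relate the learning of variable inequalities to the enumeration of maximal acyclic subgraphs.

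In [8], Feder and Vardi show that several logics slightly more expressive than constraint satisfaction contain a problem equivalent to each problem in NP. One example is monotone monadic SNP with inequality. The general plan of forcing a grid and simulating a machine on it comes from that work. Lutz and Wolter [12] follow it for description logics with functional roles. In those settings, a feature of the logic excludes malformed grids. A finite constraint language has no such feature, and our contribution is to obtain the same effect from the number of examples that convergence requires. Non-dichotomy is also known for constraint satisfaction over infinite domains [4], including stable ω-categorical templates [3].

In [11], Larrauri uses tilings to show that rounding standard relaxations of promise constraint problems can be as hard as any total NP search problem. He also shows that solvability by those relaxations is undecidable. Theorem 4 shares his use of tilings to encode search problems. It concerns a problem without a promise and gives reductions in both directions.

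## 8 Conclusion

We have shown that, up to polynomial-time equivalence, the convergence problems of finite constraint languages cover all of coNP, and their query problems cover all NP search problems. Binary relations suffice for both statements, and one fixed domain suffices for the first. Unless P = NP, a classification like the one for constraint satisfaction is therefore impossible.

Two questions are left open. Our fixed domain is very large, and we do not know the least domain size at which the dichotomy fails. Also, Lemma 5 relies on the bias being the whole extension of the language. Our results do not classify the variant in which an arbitrary subset of $B_\Gamma$ is part of the input.
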